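# Strong Mode Coupling and Mode-Dependent Loss: Sharp Moment Bounds and Optimal Capacity Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether any mode coupling resists mode-dependent loss (MDL) better than strong, Haar-distributed coupling. We consider $D$-mode links of many short sections with independent, zero-mean, mode-balanced MDL. The coupling is otherwise arbitrary and may change along the link. For a uniformly random input, and at every accumulated MDL variance $\xi^2$, strong coupling maximizes the moments of received power of order between zero and one, and minimizes those of higher order. At a single frequency, with white noise and fixed mean signal-to-noise ratio, the best average and outage capacities decay as $e^{-\xi^2/8(D+1)}$ and $e^{-\xi^2/2(D+1)}$, to leading order in the exponent as $\xi\to\infty$. Strong coupling attains both exponents. When $D=2^m$ is taken to infinity first, we find the best equal-power capacity per mode for a two-level gain profile. In that limit, strong coupling falls short by a factor that grows without bound with $\xi$.

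**OCIS codes:** (060.2330) Fiber optics communications; (000.5490) Probability theory, stochastic processes, and statistics

---

**References and Links**

1. K.-P. Ho and J. M. Kahn, "Mode-dependent loss and gain: statistics and effect on mode-division multiplexing," Opt. Express **19**, 16612–16635 (2011).
2. K.-P. Ho, "Exact model for mode-dependent gains and losses in multimode fiber," arXiv:1204.0599.
3. A. Vijay, O. Krutko, R. Refaee, and J. M. Kahn, "Modal statistics in mode-division-multiplexed systems using mode scramblers (extended)," arXiv:2409.06908.
4. J. E. Cohen and C. M. Newman, "The stability of large random matrices and their products," Ann. Probab. **12**, 283–310 (1984).
5. D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," arXiv:2003.05437.
6. A. Comtet, J. M. Luck, C. Texier, and Y. Tourigny, "The Lyapunov exponent of products of random 2×2 matrices close to the identity," arXiv:1208.6430.
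7. H. Furstenberg, "Noncommuting random products," Trans. Am. Math. Soc. **108**, 377–428 (1963).
8. J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, "A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations," Invent. Math. **227**, 429–516 (2022).
9. J. Vanneste, "Estimating generalized Lyapunov exponents for products of random matrices," Phys. Rev. E **81**, 036701 (2010).
10. P. Pietzonka, A. C. Barato, and U. Seifert, "Universal bounds on current fluctuations," Phys. Rev. E **93**, 052145 (2016).
11. T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, "Dissipation bounds all steady-state current fluctuations," Phys. Rev. Lett. **116**, 120601 (2016).
12. S. Golden, "Lower bounds for the Helmholtz function," Phys. Rev. **137**, B1127–B1128 (1965); C. J. Thompson, "Inequality with applications in statistical mechanics," J. Math. Phys. **6**, 1812–1813 (1965).
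13. R. Kumar and R. Meka, "A non-commutative binomial theorem, extensions, and applications," arXiv:2611.33774.
14. J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

## 1. Introduction

Mode-dependent loss and gain (MDL) limit the capacity of multimode fiber. Ho and Kahn [1] modeled a link as a product of sections with independent, Haar-distributed coupling. They studied its gains and capacities as functions of the number of modes $D$ and the accumulated MDL variance $\xi^2$. Ho [2] extended the description to large MDL. Mode scramblers have since been designed to reproduce these statistics [3].

Strong coupling has thus become a design target, and one may ask whether it is the right one. A known MDL can be compensated by interchanging modes, so the question concerns the unpredictable part. Even there, a designer has room to work. A section changes the total power very little if the signal is spread evenly over its strong and weak modes. A well-chosen sequence of couplers might keep the signal in such states more often than random couplers do.

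In this paper, we show that it cannot do so on average. We call a link *balanced* if its sections have independent, zero-mean MDL whose mean square is the same in all modes (Sec. 2). The couplers may be deterministic, random, or correlated along the link. The link has $K$ sections, each with MDL variance $\sigma^2=\xi^2/K$, and its transfer matrix is $M$. Define

$$\gamma_s=\frac{s(D+s)}{2(D+1)},\qquad \zeta=\frac{\xi}{\sqrt{D+1}}. \tag{1}$$

**Proposition I:** Let the input $x$ be a uniformly random unit vector, independent of the link. Every balanced link with $\sigma\le1$ satisfies

$$E\|Mx\|^{2s}\le e^{\gamma_s\xi^2+c\sigma\xi^2}\quad(0<s\le1),\qquad E\|Mx\|^{2s}\ge e^{\gamma_s\xi^2-c\sigma\xi^2}\quad(s\ge1). \tag{2}$$

The constant $c$ depends only on $D$, $s$ and the peak-to-RMS bound $b$ of Sec. 2. Strong coupling attains both bounds as $K\to\infty$ at fixed $\xi$.

**Proposition II:** Fix $D$, $b$, the mean signal-to-noise ratio (SNR) and the outage probability, and assume white noise. In the limit $K\to\infty$, the largest average and outage capacities of balanced links satisfy

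$$\ln\bar C=-\frac{\xi^2}{8(D+1)}+O(\ln\xi),\qquad \ln C_{\rm out}=-\frac{\xi^2}{2(D+1)}+O(\xi),\qquad \xi\to\infty. \tag{3}$$

This holds with or without channel state information (CSI), and strong coupling also satisfies Eq. (3). No stationary link (Sec. 2), balanced or not, has a smaller decay exponent for either capacity.

The optimality in Proposition II requires $\xi$ to be large at fixed $D$. The opposite limit has a different answer. It is stated for *two-level* links, whose sections have gains $\pm\sigma$ multiplied by independent fair signs $\epsilon_k$.

**Proposition III:** Let $D$ be even, let $r$ be the mean SNR per mode, and let $G=\cosh^K\sigma$. With white noise and equal power in all modes, every two-level link satisfies

$$E\ln\Big(1+\frac rG\,e^{\sigma(\epsilon_1+\dots+\epsilon_K)}\Big)\le\frac{\bar C}{D}\le\frac12\ln\Big(1+2r+\frac{r^2}{G^2}\Big). \tag{4}$$

The uncoupled link attains the lower bound. For $D=2^m$, an explicit coupling comes within $r(e^{\xi^2/(2m+1)}-1)$ of the upper bound. Strong coupling, for $\xi\ge1$, gives only

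$$\limsup_{K\to\infty}\frac{\bar C}{D}\le\frac{r+2\ln^2\xi}{\xi^2}+\frac{2\ln\xi}{D}. \tag{5}$$

The log-normal law of received power under invariant coupling is classical [1, 4]. Our contribution is the comparison with other couplings. For general matrix products, [5] gives upper bounds on moments of order two and higher, at rates that do not involve the dimension. In [6], the Lyapunov exponent is maximized numerically within a family of real $2\times2$ products.

Our proof uses the Jacobian of the action of a matrix on directions. This Jacobian underlies the lower bounds on Lyapunov exponents in [7, 8] and a known duality between moments [9]. The closest idea we know of is the parabolic bound on steady-state current fluctuations [10, 11]. With $D\ln\|Mx\|^2$ as the entropy production, that bound formally gives the $s\to0$ growth rate in Eq. (2) for statistically identical sections. Proposition I covers finite lengths, all positive orders, and couplings that change from section to section.

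Sec. 2 defines the model, and Sec. 3 proves Proposition I. Sec. 4 proves Propositions II and III. Secs. 5 and 6 give discussion and conclusions.

## 2. Matrix Model for Multimode Fiber with General Mode Coupling

### 2.1 Random Matrix Model

At a single frequency, a section $V\Lambda U^*$ of [1] has the polar form $We^{X/2}$. Here $W$ is unitary, and $X=U\,\mathrm{diag}(g^{(k)})\,U^*$ contains the log power gains of the section. Hence

$$M=W_Ke^{X_K/2}\cdots W_1e^{X_1/2}.$$

Fix $D\ge2$ and $b\ge2$. A link is **balanced** if the $W_k$ are fixed and the $X_k$ are independent Hermitian matrices with

$$\operatorname{tr}X_k=0,\qquad \|X_k\|\le b\sigma,\qquad EX_k=0,\qquad EX_k^2=\sigma^2I. \tag{6}$$

We also call a link balanced if this holds conditionally on some auxiliary random variable. Our moment bounds are uniform, so they can be proved conditionally and then averaged. There are two main examples.

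- **Strong coupling.** All $U$ and $V$ are independent Haar matrices, and the gain profiles are fixed. Then $W_k$ is independent of $X_k$, and we condition on the $W_k$.
- **Two-level links.** Here $X_k=\epsilon_k\sigma Z_k$, where $Z_k$ is Hermitian, $Z_k^2=I$ and $\operatorname{tr}Z_k=0$. The joint law of all $Z_k$ and $W_k$ is arbitrary, but is independent of the signs. This is the profile simulated in [1], with a random sign that prevents compensation. The sign does not change the law of a strongly coupled link.

A link is **stationary** if $W_k=I$ and the $X_k/\sigma$ are independent copies of one bounded, zero-trace Hermitian matrix $X$. We require $EX=0$ and $E\operatorname{tr}X^2=D$, but not $EX^2=I$.

The **short-section limit** is $K\to\infty$ with $D$, $b$ and $\xi$ fixed. Upper bounds in this limit refer to the limit superior and, unless they concern a stationary link, are uniform over balanced links. Lower bounds refer to the limit inferior. In expansions in $\sigma$, we take $\sigma\le1$, and the constants depend only on $D$, $b$ and the moment order.

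### 2.2 Measures of Performance

Let $e^{g_1}\ge\dots\ge e^{g_D}$ be the eigenvalues of $M^*M$, and let $G=E\operatorname{tr}(M^*M)/D$ be the mean gain. By Eq. (6), $Ee^{X_k}=(1+\sigma^2/2)I+O(\sigma^3)$. Averaging one section at a time gives

$$G=e^{\xi^2/2+O(\sigma\xi^2)} \tag{7}$$

for a balanced link. For a two-level link, $G=\cosh^K\sigma$ exactly.

As in [1], the noise is white with unit power per mode. At mean SNR $\rho$, the total transmitted power is $\chi=\rho/G$. The capacity of a realization, in nats, is

$$C=\sum_i\ln(1+P_ie^{g_i}).$$

Without CSI, $P_i=\chi/D$. With CSI, the $P_i$ maximize $C$ subject to $\sum_iP_i=\chi$. In both cases,

$$\ln\Big(1+\frac\chi De^{g_1}\Big)\le C\le\min\Big\{\chi e^{g_1},\ 2\sum_i(\chi e^{g_i})^{1/2}\Big\}, \tag{8}$$

because $\ln(1+y)\le\min\{y,2\sqrt y\}$. The average capacity is $\bar C=EC$. At outage probability $q\in(0,1)$, the outage capacity is $C_{\rm out}=\sup\{a:\Pr(C<a)\le q\}$.

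## 3. Statistics of the Received Power

### 3.1 A Single Section

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb C^D$, and write $A\cdot x=Ax/\|Ax\|$. For Sec. 4.3, we allow the generator of a section to be non-Hermitian.

Let $L$ be a random zero-trace matrix with $EL=0$ and $\|L\|\le b\sigma$. Put $A=e^{L/2}$ and

$$H=\tfrac12(L+L^*),\qquad B=\tfrac14(L^2+2L^*L+L^{*2}),$$

$$v(x)=E(x^*Hx)^2,\qquad w(x)=x^*(EB)x.$$

For Hermitian $L$, we have $H=L$ and $B=L^2$. Taylor expansion gives

$$\|A^{\pm1}x\|^2=1\pm x^*Hx+\tfrac12x^*Bx+O(\sigma^3).$$

Therefore, for each real $u$ and uniformly in the unit vector $x$,

$$E\|A^{\pm1}x\|^{2u}=1+\frac u2w(x)+\frac{u(u-1)}2v(x)+O(\sigma^3). \tag{9}$$

In a balanced section, $w=\sigma^2$, so the coupling enters only through $v$. For zero-trace Hermitian $X$,

$$\int(x^*Xx)^2\,d\mu(x)=\frac{\operatorname{tr}X^2}{D(D+1)}. \tag{10}$$

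Thus $v$ always has average $\sigma^2/(D+1)$ over the sphere. However, $v$ can vanish in some directions, and the direction of the signal does not remain uniformly distributed. The following lemma avoids the need to know that distribution. It is a Schur test whose exponent is chosen so that $v$ cancels.

**Lemma.** Let $s>0$, $s\ne1$, and define

$$p=\frac{(D+1)(D+2s)}{s(1-s)},\qquad Tf(x)=E\big[\|Ax\|^{2s}f(A\cdot x)\big].$$

There is a constant $c=c(D,b,s)$ such that, for every positive continuous $f$,

$$\int(Tf)^p\,d\mu\le\int f^p\,\big(1+p\gamma_sw+c\sigma^3\big)\,d\mu. \tag{11}$$

*Proof.* Since $\det A=1$, the map $z\mapsto Az$ preserves volume in $\mathbb C^D$. Integrate $\phi(z/\|z\|)$ over the unit ball in polar coordinates, before and after this substitution. This gives

$$\int\phi(A\cdot x)\,\|Ax\|^{-2D}\,d\mu(x)=\int\phi\,d\mu. \tag{12}$$

Direct calculation shows that

$$(p-1)\,s(1-s)=(D+s)(D+s+1),\qquad (p-1)s-(D+s)=2p\gamma_s. \tag{13}$$

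We have $p>1$ for $s<1$, and $p<0$ for $s>1$. In both cases, $y^p$ is convex for $y>0$. With $h=T1$, Jensen's inequality gives

$$(Tf)^p\le h^{p-1}\,T(f^p).$$

Integrate this inequality and substitute $y=A\cdot x$ by Eq. (12). Since $\|Ax\|=\|A^{-1}y\|^{-1}$, we obtain

$$\int(Tf)^p\,d\mu\le\int f^pJ\,d\mu,\qquad J(y)=E\Big[h(A^{-1}\cdot y)^{p-1}\,\|A^{-1}y\|^{-2(D+s)}\Big].$$

The functions $v$ and $w$ have sizes and Lipschitz constants $O(\sigma^2)$, and $A^{-1}\cdot y=y+O(\sigma)$. Equation (9) with $u=s$ therefore gives, in every realization,

$$h(A^{-1}\cdot y)^{p-1}=1+\frac{p-1}2\big[s\,w(y)-s(1-s)\,v(y)\big]+O(\sigma^3).$$

Apply Eq. (9) again, with $u=-(D+s)$, and multiply:

$$J=1+\tfrac12\big[(p-1)s-(D+s)\big]w+\tfrac12\big[(D+s)(D+s+1)-(p-1)s(1-s)\big]v+O(\sigma^3).$$

By Eq. (13), the coefficient of $v$ is zero and that of $w$ is $p\gamma_s$. ∎

### 3.2 Concatenated Sections

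We now prove Proposition I. The case $s=1$ is Eq. (7). For $s\ne1$, let $A_k=e^{X_k/2}$ and

$$T_kf(x)=E\big[\|A_kx\|^{2s}f\big(W_k(A_k\cdot x)\big)\big].$$

By independence, the mean of $\|Mx\|^{2s}$ at a fixed input $x$ is $F(x)=T_1\cdots T_K1(x)$. Composition with $W_k$ leaves $\int f^p\,d\mu$ unchanged. Applying the Lemma $K$ times with $w=\sigma^2$ gives

$$\int F^p\,d\mu\le\exp(p\gamma_s\xi^2+c\sigma\xi^2).$$

By convexity, $(\int F\,d\mu)^p\le\int F^p\,d\mu$. Raising to the power $1/p$ preserves the inequality when $s<1$ and reverses it when $s>1$. This proves Eq. (2).

The proof of the upper bound uses only $w\le\sigma^2$. More generally, it applies to independent generators $L_k$ with $EB_k\le\omega\sigma^2I$, with $\gamma_s$ replaced by $\omega\gamma_s$.

Under strong coupling, $v$ is constant, so Eq. (10) gives $v=\sigma^2/(D+1)$. Applying Eq. (9) one section at a time yields

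$$E\|Mx\|^{2s}=e^{\gamma_s\xi^2+O(\sigma\xi^2)} \tag{14}$$

for every real $s$ and every unit vector $x$. This completes the proof of Proposition I. ∎

We will use the identity

$$\gamma_s\xi^2-\tfrac12s\xi^2=-\tfrac12s(1-s)\zeta^2. \tag{15}$$

By Eqs. (7), (14) and (15), under strong coupling the moment generating function of $\ln(\|Mx\|^2/G)$ converges to that of $N(-\zeta^2/2,\zeta^2)$. The distribution and the mean therefore converge as well. The case $s=2$ of Proposition I shows that, in the short-section limit, no balanced link gives $\|Mx\|^2/G$ a variance below the strong-coupling value $e^{\zeta^2}-1$.

### 3.3 Modal Gains

In the eigenbasis of $M^*M$, we have $\|Mx\|^2=\sum_ie^{g_i}|x_i|^2$. For $0<s<1$, concavity gives $\|Mx\|^{2s}\ge\sum_ie^{sg_i}|x_i|^2$. Integration over $x$ yields

$$\sum_ie^{sg_i}\le D\int\|Mx\|^{2s}\,d\mu. \tag{16}$$

Combining Eqs. (2), (7), (15) and (16), every balanced link satisfies, in the short-section limit,

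$$E\sum_i(\chi e^{g_i})^s\le D\rho^se^{-s(1-s)\zeta^2/2},\qquad 0<s<1. \tag{17}$$

Proposition I also bounds the mean maximum MDL difference studied in [1]. Let $H_{D-1}=1+\frac12+\dots+\frac1{D-1}$.

**Corollary.** In the short-section limit, every balanced link satisfies

$$E(g_1-g_D)\le\frac D{D+1}\,\xi^2+2H_{D-1}.$$

Under strong coupling, $E(g_1-g_D)\ge\frac D{D+1}\xi^2$.

*Proof.* The variable $|x_1|^2$ has the Beta$(1,D-1)$ law, so $\int\ln|x_1|^2\,d\mu=-H_{D-1}$. Since $\|Mx\|^2\ge e^{g_1}|x_1|^2$, Jensen's inequality gives

$$Eg_1\le H_{D-1}+s^{-1}\ln E\|Mx\|^{2s}.$$

Use Eq. (2), and let $K\to\infty$ and then $s\to0$. The result is $Eg_1\le H_{D-1}+D\xi^2/[2(D+1)]$.

Under strong coupling, $Eg_1\ge E\ln\|Mx\|^2$, which tends to $D\xi^2/[2(D+1)]$. Replacing every $X_k$ by $-X_k$ turns $M$ into $(M^*)^{-1}$ and preserves both classes of links. The same two bounds therefore hold for $-g_D$. ∎

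The coefficient $D/[2(D+1)]$, which appears in the model of [2], is thus the largest growth rate of the strongest mode that a balanced link can have.

## 4. Channel Capacity with General Mode Coupling

Secs. 4.1–4.3 prove Proposition II, and all their bounds are in the short-section limit. Sec. 4.4 proves Proposition III. We write $\Phi$ for the standard normal distribution function.

### 4.1 Average Capacity

Equation (8) and Eq. (17) with $s=1/2$ give, for every balanced link,

$$\bar C\le2D\sqrt\rho\;e^{-\zeta^2/8}. \tag{18}$$

Equation (8) also gives

$$C\ge\ln\Big(1+\frac\rho D\,\frac{\|Mx\|^2}G\Big). \tag{19}$$

Under strong coupling, the event $\|Mx\|^2\ge G$ has limiting probability $\Phi(-\zeta/2)$. Hence

$$\bar C\ge\ln(1+\rho/D)\,\Phi(-\zeta/2).$$

The Gaussian tail $\Phi(-\zeta/2)$ is at least a constant times $e^{-\zeta^2/8}/(1+\zeta)$. This proves the first part of Eq. (3). It also shows that, at any $\xi$, no balanced link improves on strong coupling by more than a factor $c(D,\rho)(1+\xi)$.

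### 4.2 Outage Capacity

By Eqs. (8) and (17) and Markov's inequality,

$$\Pr(C\ge a)\le D(\rho/a)^se^{-s(1-s)\zeta^2/2}.$$

Put $\beta=\ln[D/(1-q)]$. When $\zeta^2>2\beta$, we may choose $s=\sqrt{2\beta}/\zeta$. The right side is then less than $1-q$ whenever $a>\rho\exp(-\zeta^2/2+\zeta\sqrt{2\beta})$. Every balanced link therefore satisfies

$$C_{\rm out}\le\rho\exp\big(-\zeta^2/2+\zeta\sqrt{2\beta}\big).$$

For strong coupling, Eq. (19) and the normal limit give

$$C_{\rm out}\ge\ln\Big[1+\frac\rho D\exp\big(-\zeta^2/2+\zeta\,\Phi^{-1}(q)\big)\Big].$$

These two bounds prove the second part of Eq. (3).

### 4.3 Stationary Links

A stationary link can be treated by changing the inner product. On Hermitian matrices, define

$$\mathcal B(Q)=\tfrac14E(X^2Q+2XQX+QX^2).$$

This map is self-adjoint for the inner product $\operatorname{tr}(QQ')/D$, and

$$E\big[e^{\sigma X/2}Qe^{\sigma X/2}\big]=Q+\tfrac12\sigma^2\mathcal B(Q)+O(\sigma^3).$$

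Thus $EM^*M\to e^{\xi^2\mathcal B/2}(I)$. For $u\ge0$, the map $e^{u\mathcal B}$ preserves positive semidefiniteness, being a limit of maps that do.

Expand $I$ in eigenvectors of $\mathcal B$, and let $\omega_0$ be the largest eigenvalue that occurs. Since $\operatorname{tr}\mathcal B(I)/D=1$, we have $\omega_0\ge1$. By orthogonality of the expansion,

$$\lim_{K\to\infty}G\ge c_0e^{\omega_0\xi^2/2},$$

where $c_0>0$ does not depend on $\xi$.

For $\omega>\omega_0$, set

$$Q=\int_0^\infty e^{-\omega u}e^{u\mathcal B}(I)\,du.$$

The integral converges and is positive definite. Integration by parts gives $\mathcal B(Q)=\omega Q-I\le\omega Q$. The generators $L_k=Q^{1/2}X_kQ^{-1/2}$ have zero trace and zero mean, and

$$EB_k=\sigma^2Q^{-1/2}\mathcal B(Q)Q^{-1/2}\le\omega\sigma^2I.$$

The upper bound of Sec. 3.2 therefore applies to their product $Q^{1/2}MQ^{-1/2}$, with a value of $b$ that depends on $X$ and $Q$. The singular values of this product differ from those of $M$ by factors bounded in terms of $Q$. Using Eq. (16), we obtain

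$$E\sum_i(\chi e^{g_i})^s\le c_1\exp\big[(\omega\gamma_s-s\omega_0/2)\,\xi^2\big],\qquad 0<s<1,$$

where $c_1$ does not depend on $\xi$.

As $\omega\downarrow\omega_0$, the coefficient of $\xi^2$ tends to $-\omega_0s(1-s)/[2(D+1)]$. Taking $s=1/2$ in this bound and using Eq. (8) gives

$$\liminf_{\xi\to\infty}\big(-\xi^{-2}\ln\bar C\big)\ge\frac{\omega_0}{8(D+1)}.$$

Markov's inequality, followed by $s\to0$, gives

$$\liminf_{\xi\to\infty}\big(-\xi^{-2}\ln C_{\rm out}\big)\ge\frac{\omega_0}{2(D+1)}.$$

Since $\omega_0\ge1$, this completes the proof of Proposition II. ∎

### 4.4 Fibers with Large Numbers of Modes

Consider a two-level link with equal powers, and put $a=r/G$. Let $M_k$ be the product of the first $k$ sections, and let $R_k=M_kM_k^*$.

*Lower bound.* Define $f_k(a)=E\ln\det(I+aR_k)$, so that $\bar C=f_K(a)$. Since $\det e^{X_k}=1$,

$$\det(I+aR_k)=\det(e^{-X_k}+aR_{k-1}).$$

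Apply Eq. (21) of the Appendix and average over $\epsilon_k$. Each of the two spectral projections of $Z_k$ then carries the eigenvalues $e^\sigma$ and $e^{-\sigma}$ with equal probability. Hence

$$f_k(a)\ge\tfrac12\sum_\pm E\ln\det(e^{\pm\sigma}I+aR_{k-1})=\tfrac12\big[f_{k-1}(ae^\sigma)+f_{k-1}(ae^{-\sigma})\big].$$

Iteration from $f_0(a)=D\ln(1+a)$ gives the lower bound in Eq. (4). In the uncoupled link, $W_k=I$ and all $Z_k$ are equal. Its gains are $\pm\sigma\sum_k\epsilon_k$, so equality holds.

*Upper bound.* Reversing all signs preserves the law of the link and reverses the sign of every gain. Therefore $E\sum_i\cosh g_i=DG$, and

$$\bar C=\tfrac12E\sum_i\ln(1+2a\cosh g_i+a^2). \tag{20}$$

Jensen's inequality gives the upper bound in Eq. (4).

*Approaching the upper bound.* Anticommuting matrices are a standard source of flat spectra; see, for example, [14]. For $D=2^m$, there are $n=2m+1$ pairwise anticommuting, zero-trace Hermitian matrices $\Gamma_1,\dots,\Gamma_n$ with $\Gamma_j^2=I$. Take $W_k=I$ and $Z_k=u_k\cdot\Gamma$, where the $u_k$ are independent uniform unit vectors in $\mathbb R^n$.

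By induction, $R_k=y_kI+z_k\cdot\Gamma$ with $y_k$ real and $z_k\in\mathbb R^n$. Indeed, the component of $z_{k-1}\cdot\Gamma$ perpendicular to $u_k$ anticommutes with $X_k$ and is unchanged by the section. The rest of $R_{k-1}$ commutes with $X_k$ and is multiplied by $e^{X_k}$. In particular,

$$y_k=y_{k-1}\cosh\sigma+\epsilon_k\,(u_k\cdot z_{k-1})\sinh\sigma.$$

The eigenvalues of $R_k$ are $y_k\pm|z_k|$, with equal multiplicities. Since $\det R_k=1$, we have $y_k^2-|z_k|^2=1$, and $\cosh g_i=y_K$ for every $i$.

Let $Y=y_K/G$. The recursion gives $EY=1$ and

$$EY^2\le(1+n^{-1}\tanh^2\sigma)^K\le e^{\xi^2/n}.$$

Put $\delta=2r(Y-1)/(1+2r+a^2)$. By Eq. (20), the gap to the upper bound is $-\frac12E\ln(1+\delta)$. We have

$$E\delta=0,\qquad 1+\delta\ge\frac1{1+2r+a^2},\qquad -\ln(1+\delta)\le-\delta+\frac{\delta^2}{1+\delta}.$$

The gap is therefore at most

$$\frac{2r^2\operatorname{Var}Y}{1+2r+a^2}\le r\,(e^{\xi^2/n}-1).$$

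*Strong coupling.* Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues. By Schur's lemma, the mean of the exterior power $\wedge^je^{X_k}$ is a multiple of the identity. That multiple is the average of $\exp(\sum_{i\in S}g_i^{(k)})$ over all $j$-element subsets $S$ of the modes, which equals

$$1+\frac{j(D-j)}{2(D-1)}\,\sigma^2+O(\sigma^3).$$

Multiplying over the independent sections and using Eq. (7) gives

$$G^{-j}\,Ee_j(M^*M)\to\binom Dj\exp\Big[-\frac{j(j-1)\xi^2}{2(D-1)}\Big].$$

Jensen's inequality, applied to $C=\ln\sum_ja^je_j(M^*M)$, now yields

$$\limsup_{K\to\infty}\bar C\le\ln\sum_{j=0}^D\binom Djr^j\exp\Big[-\frac{j(j-1)\xi^2}{2(D-1)}\Big].$$

Let $\lambda=2\ln\xi\ge0$. For $j\ge1$, use $j(j-1)\ge(j-1)^2$ and complete the square to obtain

$$j\lambda-\frac{j(j-1)\xi^2}{2(D-1)}\le\lambda+\frac{D\lambda^2}{2\xi^2}.$$

The same inequality is trivial for $j=0$. The sum is thus at most $(1+re^{-\lambda})^D\exp(\lambda+D\lambda^2/2\xi^2)$. This gives Eq. (5) and completes the proof of Proposition III. ∎

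## 5. Discussion

By the Corollary, strong coupling makes the MDL spread grow at the largest possible rate. By Proposition II, it also makes the capacity decay at the smallest possible rate. These facts are consistent because all balanced links have the same limiting mean gain. At large MDL, the capacity is carried by the strongest mode, so a good coupling brings the typical gain of that mode close to the mean gain. At fixed $\xi$, a smaller MDL spread therefore need not indicate a better link.

Strong coupling is not the only optimizer in Propositions I and II. The derivation of Eq. (14) requires only that $E(x^*X_kx)^2$ be independent of $x$. Scramblers drawn independently from any unitary 2-design have this property.

Independence and zero mean cannot be dropped. If couplers may depend on earlier signs, we can choose $u_k\perp z_{k-1}$ in Sec. 4.4. Then $Y=1$, and the capacity does not tend to zero, even for $D=2$. If $X_k=\sigma Z$ is deterministic and $W_k=I$, the strongest modes keep a fixed share of the mean gain, and again the capacity does not tend to zero.

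Proposition I holds at every accumulated MDL. The exponents in Proposition II describe $\xi^2\gg D$, which is beyond the range of practical systems. Proposition III shows that some such restriction is necessary. As $D=2^m\to\infty$, the best capacity per mode remains above $\frac12\ln(1+2r)$ at every $\xi$, while the bound in Eq. (5) becomes arbitrarily small for large $\xi$.

We have not determined the best coupling at intermediate $D$ and $\xi$. Proposition II also does not cover sections with large individual MDL, or links that are neither balanced nor stationary.

## 6. Conclusions

Among balanced links of short sections, strong coupling is extremal for every positive moment of the power received from a uniformly random input. At fixed $D$ and with white noise, it attains the optimal large-MDL exponents, $1/[8(D+1)]$ for average capacity and $1/[2(D+1)]$ for outage capacity.

For two-level links with equal powers, the uncoupled fiber has the lowest average capacity. As $D=2^m\to\infty$ in the short-section limit, the highest capacity per mode is $\frac12\ln(1+2r+r^2e^{-\xi^2})$. It is approached by anticommuting couplings, and at large $\xi$ strong coupling falls far below it.

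## Appendix: A Determinant Inequality

Let $A=\sum_ja_j\Pi_j$ be the spectral decomposition of a positive definite $D\times D$ matrix, and let $R$ be positive definite. Then

$$\ln\det(A+R)\ge\sum_j\operatorname{tr}\big[\Pi_j\ln(a_jI+R)\big]. \tag{21}$$

This is a special case of a trace inequality in [13]. It also follows directly from the Golden–Thompson inequality [12], which states that $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for Hermitian $H$ and $H'$. Using $\ln y=\int_0^\infty(e^{-u}-e^{-uy})\,du/u$, we have

$$\ln\det(A+R)=\int_0^\infty\big[De^{-u}-\operatorname{tr}e^{-u(A+R)}\big]\frac{du}u\ge\int_0^\infty\big[De^{-u}-\operatorname{tr}(e^{-uA}e^{-uR})\big]\frac{du}u.$$

Substituting $e^{-uA}=\sum_je^{-ua_j}\Pi_j$ in the last integral gives the right side of Eq. (21).
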